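\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\LPoA}{\mathrm{PoA}^{+}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Sw}{\mathrm{Sw}}

\title{Duality and the Efficiency of Simultaneous Auctions:\\
Completeness and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a single-item auction for $n$ bidders and run it simultaneously on an arbitrary number of items. Can the price of anarchy (PoA) of the resulting family of games always be determined by a duality argument? We study this question for the \emph{limit PoA}, the worst-case inefficiency of approximate equilibria whose error tends to zero relative to the optimal welfare. Priors are independent, and priors and strategies have finite support.

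For XOS bidders and for sub-additive bidders the answer is yes. For every auction, the limit PoA is given exactly by an explicit infinite linear program whose constraints refer to a single item. It is the same with and without complete information, and for finite auctions with XOS bidders it is infinite or a computable algebraic number. As an application, the limit PoA of simultaneous all-pay auctions with XOS bidders lies between $1.8$ and $1.816$. The upper bound holds for all Bayes-Nash equilibria under independent priors, for which the previous bound was $2$.

For unit-demand bidders with complete information the answer is no. Given a finite auction, which may use lotteries and side payments, it is undecidable whether its PoA is at most $n$, and likewise for its limit PoA. It is also undecidable whether its PoA is finite.
\end{abstract}

\section{Introduction}

The price of anarchy \cite{KP} of an auction format is a supremum over infinitely many games, since the number of items, the valuations and the priors are all unrestricted. Bounds on it nevertheless tend to have short proofs. The smoothness framework \cite{R15,R15b,ST} explains many of them by an inequality about a single item. Other bounds use more: those for sub-additive bidders \cite{FFGL}, for all-pay auctions \cite{CST} and for the single-item first-price auction \cite{JL} each rest on an argument of their own.

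Nguyen \cite{Thang} showed that smoothness proofs, and also the proof of \cite{FFGL}, are feasible solutions to duals of configuration LPs. He proposed duality as a general method for characterizing the efficiency of games. A feasible dual solution gives only an upper bound, however. To characterize efficiency, a method must be \emph{complete}: when it fails to prove a bound, there must be a game in which the bound is false. For congestion games this is Roughgarden's tightness theorem \cite{R15}. We know of no counterpart for Nash or Bayes-Nash equilibria of general simultaneous auctions.

In this paper we give complete dual programs for XOS and for sub-additive bidders. We also prove that no effective method is complete for unit-demand bidders.

\subsection{A single-item primal-dual approach}

In the LPs of \cite{Thang}, the game is fixed and the primal looks for a good outcome. In ours, only the single-item auction is fixed and the primal looks for a bad game. A configuration records what an equilibrium looks like on one item, and a primal variable counts the items that look this way. Each primal constraint states that a certain deviation, summed over the items, is not profitable. A dual solution is then an inequality about one item.

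There are two steps. The first is to find enough deviations. Besides aiming at her optimal bundle, a bidder can simulate some of her opponents and aim at the bundle that she would have won \emph{in equilibrium} against the simulated bids. The second step is to show that no other deviation matters. We turn a primal solution into a market with many items and comparatively few strategies. A deviation in this market can be correlated with only a vanishing fraction of the opponents' strategies, and so it reduces to the deviations on the list.

These markets have approximate equilibria with arbitrarily small error. Our completeness theorems therefore concern the limit PoA (Definition~\ref{def:poa}). This is also the quantity that smoothness proofs bound, since they tolerate small errors. It is at least the PoA of exact equilibria, and we do not claim that the two are equal.

\subsection{Overview of Results}

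Throughout, priors are independent and no restriction such as no-overbidding is placed on the bidders. Priors and strategies have finite support unless stated otherwise.

\subsubsection{Completeness of Duality}

\begin{intheorem}
For every single-item auction, the limit PoA of its simultaneous composition with XOS bidders is given exactly by a single-item dual program. The same holds, with a different program, for sub-additive bidders.
\end{intheorem}

In both cases the upper bound holds under incomplete information, while the matching games have complete information. So for these two classes, \emph{every} bound on the limit PoA extends from Nash to Bayes-Nash equilibria, however it was proved. The extension theorems of \cite{R15b,ST} require a smoothness proof. The XOS program has finitely many variables, and its value is computable for finite auctions.

\subsubsection{All-Pay Auctions}

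The additional dual variables matter already for a standard format. For simultaneous all-pay auctions with XOS bidders, the known upper bounds are $2$ for Bayes-Nash equilibria \cite{ST} and $1.82$ for mixed Nash equilibria \cite{CST}. The best lower bound we know of is $e/(e-1)\approx1.58$, for exact equilibria \cite{CKST}.

\begin{intheorem}
The limit PoA of simultaneous all-pay auctions with $n\ge2$ XOS bidders is at least $9/5$ and at most $216/119<1.816$. The upper bound holds for every Bayes-Nash equilibrium.
\end{intheorem}

\subsubsection{Unit-Demand Bidders}

Unit-demand valuations form a small subclass of XOS, but their worst case is harder to determine.

\begin{intheorem}
For unit-demand bidders with complete information, no algorithm decides whether the simultaneous composition of a given finite auction has PoA at most $n$, whether it has limit PoA at most $n$, or whether it has finite PoA.
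\end{intheorem}

The auctions in the reduction are artificial and use lotteries and side payments. The theorem rules out a general method, whether based on LPs, on semidefinite hierarchies or on any other checkable certificates.

\subsection{Related works}

Duality was brought to PoA analysis in \cite{NR,Bilo,KM,Thang}. Nadav and Roughgarden \cite{NR} characterize, for a fixed game, the distributions to which smoothness bounds apply. Exact programs for whole classes of games are known for congestion games and their generalizations \cite{R15,CPM}. For simultaneous auctions \cite{CKS}, tight examples are known for particular formats. Notably, Christodoulou, Kov\'acs, Sgouritsa and Tang \cite{CKST} match the first-price bounds of \cite{ST,FFGL}. Roughgarden \cite{R14} derives lower bounds for approximate equilibria from communication complexity. They apply to all simple auctions and so do not distinguish between formats. See \cite{RST} for a survey.

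We use several known ideas. Sampling fictitious opponents' valuations goes back to \cite{CKS,R15b,ST}, and our cover deviations generalize the argument of \cite{FFGL}. Markets with a product structure appear in \cite{CKST}. Lemma~\ref{lem:inf} is the standard bound on low-degree influences \cite{OD}. Independent players are used to represent polynomials in Datta's universality theorem \cite{Datta}. Encoding integers by their reciprocals is in the spirit of Hatami and Norine \cite{HN}.

\subsection{Organization of Paper}

Section~\ref{sec:model} contains the model and the common tools. Sections~\ref{sec:xos} and~\ref{sec:sub} treat XOS and sub-additive bidders, and all-pay auctions appear in Section~\ref{sec:allpay}. Section~\ref{sec:ud}, which needs only the model, treats unit-demand bidders.

\section{Simultaneous Auctions and Table Markets}\label{sec:model}

\paragraph{Model.}
An \emph{auction} for $n$ bidders has arbitrary non-empty action sets $A_1,\dots,A_n$. At an action profile $b$, bidder $i$ wins the item with probability $x_i(b)$, where $\sum_ix_i(b)\le1$, and makes an expected payment $p_i(b)$. Payments are bounded from below. The auction is \emph{finite} if the action sets are finite and these numbers are rational. We write $\Delta(A_i)$ for the finitely supported mixed actions and extend $x_i$ and $p_i$ linearly.

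In the simultaneous composition, $m$ items are sold by $m$ copies of the auction with independent lotteries. Each bidder chooses one action per item. Her utility is her value for the bundle she wins minus her payments. Valuations are monotone, with $v(\emptyset)=0$. A valuation $v$ is
\begin{itemize}
\item \emph{unit-demand} if $v(S)=\max_{j\in S}v(\{j\})$;
\item \emph{XOS} if every set $S$ has \emph{supporting weights}: non-negative item weights that vanish outside $S$, sum to $v(S)$, and sum to at most $v(S')$ on every set $S'$;
\item \emph{sub-additive} if $v(S\cup S')\le v(S)+v(S')$.
\end{itemize}
A maximum of monotone submodular valuations is XOS \cite{LLN}.

Valuations are drawn independently, and \emph{complete information} means that they are deterministic. Priors and mixed strategies have finite support. Let $\Sw$ be the expected sum of the bidders' values, and let $\Opt>0$ be the expected welfare of the best partition of the items.

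\begin{definition}\label{def:poa}
A strategy profile is an \emph{$\epsilon$-equilibrium} if no bidder can raise her ex-ante expected utility by more than $\epsilon\cdot\Opt$. Fix an auction and a class of valuations. Let $\PoA_\epsilon$ be the supremum of $\Opt/\Sw$ over all $m$, all priors on the class and all $\epsilon$-equilibria. Then $\PoA=\PoA_0$, and the \emph{limit PoA} is $\LPoA=\lim_{\epsilon\downarrow0}\PoA_\epsilon$.
\end{definition}

An $\epsilon$-equilibrium exists for every $\epsilon>0$: take one item, let one bidder nearly maximize her chance of winning against fixed actions, and give her a large enough value and the others value zero. Hence $\LPoA\ge1$.

Adding a constant to $p_i$ changes neither incentives nor welfare, so until Section~\ref{sec:ud} we assume $p_i\ge0$. For a product distribution $\mu$ on action profiles, put $P_i(\mu)=\E_{b\sim\mu}\,p_i(b)$.

\paragraph{Duality.}
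We use strong duality in the following form.

\begin{lemma}\label{lem:sep}
Let $\mathcal K\subseteq\R_+\times\R^d\times\R$ be a convex cone of points $(W,R,O)$, and let $\rho\ge0$. Then one of the following holds.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, some point of $\mathcal K$ has $O=1$, $W\le\rho+\epsilon$ and all coordinates of $R$ at most $\epsilon$.
\item[(ii)] There are $\alpha\in\R^d_+$ and $\rho'>\rho$ with $W+\alpha\cdot R\ge\rho'O$ on $\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(\rho,0,1)$ is in the closure of $\mathcal K+(\R_+^{1+d}\times\{0\})$, rescaling gives (i). Otherwise, separation gives $t\ge0$, $\alpha\ge0$ and $\sigma>t\rho$ with $tW+\alpha\cdot R\ge\sigma O$ on $\mathcal K$. Since $W\ge0$, we may increase $t$ slightly and then divide by it.
\end{proof}

\paragraph{Table markets.}
Fix finitely many finitely supported product distributions $\mu^z$ with weights $\lambda_z>0$, and two integers $K$ and $L$. A \emph{table} for $z$ is a random array $c=(c_{\ell,h})_{\ell\in[n],h\in[K]}$ with independent entries $c_{\ell,h}\sim\mu^z_\ell$. An index vector $s\in[K]^n$ selects the action profile $c(s)=(c_{\ell,s_\ell})_\ell$. The table is \emph{balanced} if in each row $\ell$ every action has frequency at least $1-K^{-1/3}$ times its probability under $\mu^z_\ell$.

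The \emph{table market} has a block of $\lceil L\lambda_z\Pr[c]\rceil$ items for each $z$ and each balanced table $c$. In the \emph{table strategy}, bidder $\ell$ picks $s_\ell\in[K]$ uniformly and plays $c_{\ell,s_\ell}$ on every item of every block $(z,c)$. We take $K$ large and then $L$ large in terms of $K$. All $o(1)$ terms refer to this limit and are uniform over deviations. By Chebyshev's inequality, a table is balanced with probability $1-o(1)$.

Write $\langle f\rangle=\sum_z\lambda_z\E_cf(z,c)$. For a bundle $S$, let $y_S(z,c)$ be the fraction of block $(z,c)$ in $S$, or $0$ if $c$ is unbalanced. We describe a pure deviation of bidder $i$ by the empirical distributions $\delta(z,c)\in\Delta(A_i)$ of her actions on the blocks. On unbalanced tables we let $\delta$ be one fixed action. The \emph{nominal cost} of the deviation is
\[
\pi(\delta)=\bigl\langle\E_{b\sim\mu^z}\,p_i(\delta(z,c),b_{-i})\bigr\rangle .
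\]
Suppose the other bidders use table strategies. Since blocks are large, for every $s$ the bundle $S$ won by bidder $i$ satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
\bigl|y_S(z,c)-x_i(\delta(z,c),c(s)_{-i})\bigr|\le1/K\quad\text{on all blocks.}
\end{equation}

\begin{lemma}\label{lem:pay}
The table strategy pays $L\bigl(\sum_z\lambda_zP_i(\mu^z)+o(1)\bigr)$ in expectation. Suppose that $v_i=O(L)$ and that, for a constant $u$, every deviation $\delta$ has expected value at most $L(u+\pi(\delta)+o(1))$. Then every strategy of bidder $i$, including the table strategy, has expected utility at most $L(u+o(1))$.
\end{lemma}

\begin{proof}
The first statement holds because $c(s)\sim\mu^z$ and $p_i$ is bounded on the support of $\mu^z$. For a fixed balanced table and uniform $s$, the law of $c(s)_{-i}$ is pointwise at least $(1-o(1))\mu^z_{-i}$. As $p_i\ge0$, a deviation pays at least $L((1-o(1))\pi(\delta)-o(1))$. This proves the claim when $\pi(\delta)$ is below a large constant. Above that constant, the claim follows from $v_i=O(L)$.
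\end{proof}

Let $I(s)=\{(\ell,s_\ell):\ell\ne i\}$ be the entries played by the opponents of $i$. For a function $f$ of the table and an integer $D$, put
\[
\iota_D(f,s)=\max_{|J|\le D}\bigl\|\E[f\mid c_J]-\E[f\mid c_{J\setminus I(s)}]\bigr\|_2 ,
\]
where $J$ ranges over sets of entries.

\begin{lemma}\label{lem:inf}
For uniform $s$, we have $\E_s\,\iota_D(f,s)^2\le\|f\|_2^2\,D/K$.
\end{lemma}

\begin{proof}
Use the orthogonal decomposition $f=\sum_Tf_T$ on a product space, for which $\E[f\mid c_J]=\sum_{T\subseteq J}f_T$ \cite[Chapter 8]{OD}. Then $\iota_D(f,s)^2$ is at most the sum of $\|f_T\|_2^2$ over the sets $T$ of size at most $D$ that meet $I(s)$. A fixed set of size at most $D$ meets $I(s)$ with probability at most $D/K$.
\end{proof}

\section{Duality for XOS Bidders}\label{sec:xos}

\subsection{A Complete Dual Program}

\paragraph{Formulation.}
A \emph{configuration} $z=(\mu,a,w)$ consists of
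\begin{itemize}
\item a finitely supported product distribution $\mu$ on action profiles;
\item a weight $a_i(b)\ge0$ for every bidder $i$ and profile $b$;
\item a vector $w\in\R^n_+$ with at most one non-zero entry. We put $|w|=\sum_iw_i$.
\end{itemize}
Informally, $a_i(b)$ is what the item contributes to the value of bidder $i$ when she wins it at $b$, and $w_i$ is what it contributes to her value in the optimum. Let
\[
W_i(z)=\E_{b\sim\mu}[a_i(b)x_i(b)],\qquad W(z)=\sum_iW_i(z),\qquad U_i(z)=W_i(z)-P_i(\mu).
\]
Let $b$ and $b'$ be independent draws from $\mu$. For a set $G$ of bidders containing $i$, let $b^G=(b'_G,b_{-G})$ be the profile in which the actions of $G$ are simulated. Define
\begin{align*}
D_{i,G}(z)&=\E_{b'_G}\sup_{\delta\in\Delta(A_i)}\E_b\Bigl[a_i(b^G)\min\{x_i(b^G),x_i(\delta,b_{-i})\}-p_i(\delta,b_{-i})\Bigr],\\
D_{i,*}(z)&=\sup_{\delta\in\Delta(A_i)}\E_b\bigl[w_ix_i(\delta,b_{-i})-p_i(\delta,b_{-i})\bigr].
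\end{align*}
Below, $G$ ranges over the sets containing $i$ and the symbol $*$. The primal chooses finitely supported weights $\lambda\ge0$:
\[
\min\sum_z\lambda_zW(z)\quad\text{s.t.}\quad\sum_z\lambda_z|w^z|=1,\qquad\sum_z\lambda_z\bigl(D_{i,G}(z)-U_i(z)\bigr)\le0\quad\forall i,G .
\]
Its dual has variables $\rho$ and $\alpha_{i,G}\ge0$:
\begin{equation}\label{eq:dualX}
\rho^*=\sup\rho\quad\text{s.t.}\quad W(z)+\sum_{i,G}\alpha_{i,G}\bigl(D_{i,G}(z)-U_i(z)\bigr)\ge\rho\,|w|\quad\forall z=(\mu,a,w).
\end{equation}

\begin{theorem}\label{thm:xos}
For every auction, the limit PoA for XOS valuations equals $1/\rho^*$. Its value is the same under complete information.
\end{theorem}

\begin{proof}
\textbf{From equilibria to configurations.}
Fix an $\epsilon$-equilibrium, and fix supporting weights for every valuation and bundle. For an item $j$, let $\mu^j$ be the law of the action profile on $j$. It is a product distribution. Let $a^j_i(b)$ be the expected supporting weight of $j$ in the bundle won by $i$, given that the profile on $j$ is $b$ and that $i$ wins $j$. Let $w^j_i$ be the supporting weight of $j$ in the optimal bundle of $i$. The configuration $z_j=(\mu^j,a^j,w^j)$ is random only through $w^j$. We have $\sum_jW(z_j)=\Sw$ and $\sum_j\E|w^j|=\Opt$, and bidder $i$ has utility $\sum_jU_i(z_j)$. We claim that
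\begin{equation}\label{eq:dev}
\sum_j\E\bigl[D_{i,G}(z_j)-U_i(z_j)\bigr]\le\epsilon\cdot\Opt\qquad\forall i,G .
\end{equation}

For $G=*$, bidder $i$ samples fictitious valuations for the others and computes the weights $w^j_i$ of her optimal bundle. On each item she plays an action that nearly attains $D_{i,*}$. Her value is at least the total weight she wins, which gives \eqref{eq:dev}.

For a set $G$, bidder $i$ draws her own equilibrium actions and samples fictitious equilibrium actions for $G\setminus\{i\}$. Together with the real actions of the bidders outside $G$, these form a hybrid play that has the equilibrium law. Independently on each item $j$, she plays a mixed action $\delta_j$ that nearly attains the supremum in $D_{i,G}(z_j)$ for the drawn actions $b'_G$.

Condition on her valuation and on all real and drawn actions. She wins each item $j$ independently with probability $q'_j=x_i(\delta_j,b_{-i})$. Call this bundle $X'$. In the hybrid play she would win $j$ independently with probability $q_j=x_i(b^G)$. Call that bundle $X$. Couple the two item by item so that $\Pr[j\in X'\mid X]=\min\{1,q'_j/q_j\}$ for $j\in X$. The value $v_i(X')$ is at least the sum over $X'$ of the supporting weights of $X$. The factor $\min\{1,q'_j/q_j\}$ depends only on the hybrid profile on $j$ and on the real actions of $G\setminus\{i\}$, and the latter are independent of the hybrid play. Hence item $j$ contributes $\E[a^j_i(b^G)\min\{q_j,q'_j\}]$, and \eqref{eq:dev} follows.

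Summing the constraint of \eqref{eq:dualX} over the items gives $\Sw\ge(\rho-\epsilon\|\alpha\|_1)\Opt$. Therefore $\LPoA\le1/\rho^*$, and in particular $\rho^*\le1$.

\medskip\noindent\textbf{From configurations to equilibria.}
Apply Lemma~\ref{lem:sep} with $\rho=\rho^*$ to the cone generated by the vectors $(W(z),(D_{i,G}(z)-U_i(z))_{i,G},|w|)$. Case (ii) contradicts the definition of $\rho^*$. So for every $\epsilon>0$ there are finitely many configurations and weights with
\[
\sum_z\lambda_z|w^z|=1,\qquad\sum_z\lambda_zW(z)\le\rho^*+\epsilon,\qquad\sum_z\lambda_zD_{i,G}(z)\le u_i+\epsilon\quad\forall i,G,
\]
where $u_i=\sum_z\lambda_zU_i(z)$. Build their table market, and give bidder $i$ the valuation
\begin{equation}\label{eq:val}
v_i(S)=L\cdot\max\Bigl\{\langle w^z_i\,y_S\rangle,\ \max_{h\in[K]^n}\bigl\langle a^z_i(c(h))\min\{x_i(c(h)),y_S\}\bigr\rangle\Bigr\}.
\end{equation}
Every term is monotone submodular, so $v_i$ is XOS. Giving each block to the bidder with $w^z_i>0$ shows that $\Opt\ge L(1-o(1))$. By \eqref{eq:conc} and the term $h=s$, the table strategy has utility at least $L(u_i-o(1))$.

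\medskip\noindent\textbf{Bounding deviations.}
Fix a deviation $\delta$. By \eqref{eq:conc}, we may replace $y_S$ in \eqref{eq:val} by $x_i(\delta(z,c),c(s)_{-i})$ at an expected error of $o(L)$. For $b',b$ in the support of $\mu^z$, let
\[
f_{z,b',b}(c)=a^z_i(b')\min\{x_i(b'),x_i(\delta(z,c),b_{-i})\}.
\]
The number and the magnitude of these functions are bounded independently of $K$ and $L$. The contribution of $z$ to the term $h$ is $\lambda_z\E_c[f_{z,c(h),c(s)}(c)]$.

Let $J$ consist of the entries selected by $h$ together with $I(s)$, so that $|J|\le2n$. Let $G=\{i\}\cup\{\ell:h_\ell\ne s_\ell\}$. Then $c_{J\setminus I(s)}$ is exactly $c(h)_G$. Replacing each $f_{z,b',b}$ by its conditional expectation given $c_J$ leaves the contribution unchanged. Next replace it by its conditional expectation given $c_{J\setminus I(s)}$. The error is at most $\lambda_z\sum_{b',b}\iota_{2n}(f_{z,b',b},s)$, and the contribution becomes
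\[
\lambda_z\,\E_c\,\E_{b\sim\mu^z}\bigl[f_{z,(c(h)_G,b_{-G}),b}(c)\bigr]
\le\lambda_z\Bigl(D_{i,G}(z)+\E_c\E_b\,p_i(\delta(z,c),b_{-i})\Bigr).
\]
The first term of \eqref{eq:val} is treated in the same way, with $J=I(s)$, the functions $w^z_ix_i(\delta(z,c),b_{-i})$ and $D_{i,*}$. The error bound does not depend on $h$, and its expectation over $s$ is $O(K^{-1/2})$ by Lemma~\ref{lem:inf}. So the deviation has expected value at most $L(u_i+\epsilon+\pi(\delta)+o(1))$.

By Lemma~\ref{lem:pay}, no strategy has utility above $L(u_i+\epsilon+o(1))$. The table strategies are therefore an $(\epsilon+o(1))$-equilibrium. Adding their payments to this utility bound gives $\Sw\le L(\rho^*+(n+1)\epsilon+o(1))$. The market has complete information, and $\epsilon$ was arbitrary.
\end{proof}

\begin{corollary}\label{cor:alg}
For a finite auction, the limit PoA for XOS valuations is infinite or algebraic, and it can be computed exactly.
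\end{corollary}

\begin{proof}
A configuration is a real vector of fixed dimension, and \eqref{eq:dualX} defines $\rho^*$ by a first-order formula over the reals with rational coefficients. Such formulas admit effective quantifier elimination \cite{Tarski}.
\end{proof}

\paragraph{Remark.}
With $\alpha_{i,*}=1$ and all other $\alpha_{i,G}=0$, the dual constraint reads $\sum_iD_{i,*}(z)+\sum_iP_i(\mu)\ge\rho|w|$. This is the smoothness inequality of \cite{ST}, restricted to independent actions. If values for single items are required to be at most $H$, as is natural for a finite grid of bids, the same proof applies with $a_i(b),w_i\le H$.

\subsection{Simultaneous All-Pay Auctions}\label{sec:allpay}

\paragraph{Model.}
Actions are non-negative bids. The highest bid wins, ties are broken by any deterministic rule, and every bidder pays her bid.

\begin{theorem}\label{thm:allpay}
For the all-pay auction with $n\ge2$ bidders and XOS valuations, $9/5\le\LPoA\le216/119$.
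\end{theorem}

\begin{proof}
\textbf{Dual variables.}
For every $i$ put $\alpha_{i,*}=7/9$, $\alpha_{i,[n]}=1/3$ and $\alpha_{i,\{i\}}=2/9$. The other multipliers are zero, and $\rho=119/216$.

\medskip\noindent\textbf{Feasibility.}
Fix a configuration. Let $F_i$ be the distribution function of $b_i$, let $H_i$ be that of $\theta_i=\max_{\ell\ne i}b_\ell$, and let $F=\prod_iF_i$. Let $\kappa$ be the winner at $b$, and put $R=\sum_i\E b_i$ and $A=\sum_iD_{i,*}$. Define
\[
g_i(t)=\min\{2/3,\,1-H_i(t)\},\qquad q_i=\min\{t\ge0:H_i(t)\ge1/3\}.
\]
We bound the three kinds of deviations.
\begin{itemize}
\item For $G=*$, bidding just above $t$ shows that $A\ge|w|F(t)-t$ for all $t\ge0$.
\item For $G=[n]$, a bidder who wins the simulated profile bids just above $\max\{\theta'_i,q_i\}$, and otherwise she bids $0$. In the first case she loses with probability at most $g_i(\theta'_i)$. Hence
\[
\sum_i(D_{i,[n]}-U_i)\ge R-\E\max\{\theta_\kappa,q_\kappa\}-\E[a_\kappa(b)g_\kappa(\theta_\kappa)].
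\]
\item For $G=\{i\}$, she draws $\xi\ge0$ with distribution function $1-\frac32g_i$. If $\xi$ is below her bid, she bids just above $\xi$ instead. This forfeits a win only if $\xi<\theta_i$. Hence
\[
\sum_i(D_{i,\{i\}}-U_i)\ge R-\frac32\sum_i\int_0^\infty(1-F_i)g_i\,dt-\E\Bigl[a_\kappa(b)\Bigl(1-\frac32g_\kappa(\theta_\kappa)\Bigr)\Bigr].
\]
\end{itemize}
When these bounds are inserted in \eqref{eq:dualX}, the terms in $a$ cancel. Three times the left-hand side is at least
\begin{equation}\label{eq:ap}
\frac73A+\int_0^\infty\Bigl(4\,\E N-\sum_i(1-F_i)g_i-\Pr[\max\{\theta_\kappa,q_\kappa\}>t]\Bigr)dt ,
\end{equation}
where $N=N(t)$ is the number of bids above $t$. Separating the cases $N\ge2$, $N=1$ and $N=0$ gives
\[
\Pr[\max\{\theta_\kappa,q_\kappa\}>t]\le\Pr[N\ge2]+\sum_i(1-F_i)H_i\one[H_i<\tfrac13]+F\,\one[F<\tfrac13].
\]
Now $g_i+H_i\one[H_i<\frac13]\le\frac32(1-H_i)$, and $\sum_i(1-F_i)(1-H_i)=\E[N\one[N\ge2]]$. Moreover $\frac32N+1\le4(N-1)$ for $N\ge2$. So the integrand in \eqref{eq:ap} is at least
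\[
4(1-F)-F\,\one[F<\tfrac13]\ \ge\ \min\{\tfrac73,\,4(1-F)\}.
\]
This settles the case $|w|=0$. Otherwise $F(t)\le(t+A)/|w|$, and \eqref{eq:ap} is at least
\[
|w|\int_0^1\min\{\tfrac73,\,4(1-y)\}\,dy=\tfrac{119}{72}\,|w|=3\rho|w| .
\]

\medskip\noindent\textbf{A primal solution.}
Let $M\to\infty$ and $\eta=2/(3M)$. A \emph{strong} bidder bids $0$ with probability $1/3$ and each of $\eta,2\eta,\dots,M\eta$ with probability $\eta$. A \emph{weak} bidder makes each \emph{rare} bid $(k-\frac12)\eta$, for $2\le k\le M$, with probability $M^{-2}$, and otherwise bids $\eta/2$. The weak bidder has $a=w=1$. The strong bidder has $w=0$, and has $a=\eta M^2$ if the weak bid is rare and $a=0$ otherwise. Any other bidders bid $0$ and have zero weights. Up to $o(1)$, we have the following values of $W_i$ and $U_i$ and upper bounds on $D_{i,G}$.
\begin{center}
\begin{tabular}{l|ccccc}
 & $W_i$ & $U_i$ & $G=*$ & rival not in $G$ & rival in $G$\\ \hline
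strong & $2/9$ & $0$ & $0$ & $0$ & $2/9$\\
weak & $1/3$ & $1/3$ & $1/3$ & $1/3$ & $1/9$
\end{tabular}
\end{center}
Indeed, $D_{i,G}\le W_i$ for every set $G$. When her rival is not in $G$, the strong bidder earns at most $\eta$ for each rare bid that she beats, and a bid $t$ beats at most $t/\eta$ of them. A bid $t$ of the weak bidder wins with probability at most $1/3+t$, so a fixed weight of $1$ gives her utility at most $1/3$. When her rival is in $G$, she has that weight only if she wins the simulated profile.

Add the dual constraints of this configuration and of the one with the two roles exchanged. For each bidder and each $G$, the sum of the two terms $D_{i,G}-U_i$ is at most $o(1)$. Hence $\rho^*\le2/9+1/3=5/9$, and Theorem~\ref{thm:xos} gives both bounds.
\end{proof}

\paragraph{Remark.}
In the first part of the proof of Theorem~\ref{thm:xos}, finite support serves only to avoid questions of measurability. The deviations above are explicit, and the feasibility proof holds for arbitrary bid distributions with finite means. So $\Sw\ge\frac{119}{216}\Opt$ in every Bayes-Nash equilibrium, for arbitrary independent priors with $\Opt<\infty$.

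\section{Duality for Sub-additive Bidders}\label{sec:sub}

Sub-additive valuations need not have supporting weights. What remains is that a bundle covered by $k$ bundles is worth at most their sum. The proof in \cite{FFGL} covers the optimal bundle by the outcomes of two deviations. We show that arguments of this type, with any number of deviations, are complete.

\paragraph{Formulation.}
A configuration is now a pair $z=(\mu,o)$, where $o\in[n]$ is the owner of the item in the optimum. A \emph{pattern} $\tau$ for bidder $i$ consists of an integer $k_\tau=k\ge0$, index vectors $s^0,\dots,s^k\in\mathbb N^n$, and a \emph{target}, which is \textsf{empty}, \textsf{eq} or \textsf{opt}. Only the equalities between indices matter, so there are finitely many patterns for each $k$.

Let $J$ be the set of entries selected by $s^0,\dots,s^k$, and draw $c_J$ as in a table for $\mu$. For the three targets, the \emph{demand} is $0$, $x_i(c(s^0))$ and $\one[o=i]$, respectively. A \emph{$\gamma$-cover} is a list of mixed actions $\delta^1,\dots,\delta^k$, where $\delta^r$ is a function of $c_{J\setminus I(s^r)}$, such that always
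\[
\sum_{r=1}^kx_i(\delta^r,c(s^r)_{-i})\ \ge\ \text{demand}-\gamma .
\]
Thus each action may depend on all sampled actions except those it is played against. The cost of the cover is $\sum_r\E\,p_i(\delta^r,c(s^r)_{-i})$. Let $C_{i,\tau}(z)\in[0,\infty]$ be the limit, as $\gamma\downarrow0$, of the infimum cost of a $\gamma$-cover.

The dual has variables $\Lambda$ and $\omega_{i,\tau}\ge0$, of which finitely many are non-zero. With the convention $0\cdot\infty=0$, it is
\begin{align*}
\Lambda^*=\inf\Lambda\quad\text{s.t.}\qquad
\sum_{\tau\text{ with target }\mathsf{opt}}\omega_{i,\tau}&\ge1&&\forall i,\\
\sum_\tau\omega_{i,\tau}\bigl(k_\tau-\one[\tau\text{ has target }\mathsf{eq}]\bigr)&\le\Lambda&&\forall i,\\
\sum_{i,\tau}\omega_{i,\tau}\bigl(C_{i,\tau}(z)-k_\tau P_i(\mu)\bigr)&\le0&&\forall z=(\mu,o).
\end{align*}

\begin{theorem}\label{thm:sub}
For every auction, the limit PoA for sub-additive valuations equals $\Lambda^*$. Its value is the same under complete information.
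\end{theorem}

\begin{proof}
Given numbers $V_i$ and $O_i$, let $T_{i,\tau}$ be $0$, $V_i$ or $O_i$ when the target of $\tau$ is \textsf{empty}, \textsf{eq} or \textsf{opt}, respectively.

\medskip\noindent\textbf{From equilibria to configurations.}
Fix an $\epsilon$-equilibrium. Let $V_i$ and $O_i$ be the expected values of bidder $i$ in the equilibrium and in the optimum. Let $z_j=(\mu^j,o_j)$ consist of the law of the actions on item $j$ and its random optimal owner. We claim that
\begin{equation}\label{eq:cover}
T_{i,\tau}\le k_\tau(V_i+\epsilon\cdot\Opt)+\sum_j\E\bigl[C_{i,\tau}(z_j)-k_\tau P_i(\mu^j)\bigr].
\end{equation}
Assume that the right-hand side is finite. For each entry $(\ell,h)\in J$, draw an independent equilibrium action vector of bidder $\ell$. For the target \textsf{eq}, the entry $(i,s^0_i)$ is drawn using the true valuation $v_i$, and the covers do not depend on $o_j$. For the other targets, all entries are independent of $v_i$, and the owners are computed from $v_i$ and fresh valuations of the others. On each item use a nearly cheapest $\gamma$-cover.

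Given these draws, let $X^r$ be the bundle won by playing $\delta^r$, independently across items, against the action vectors in $I(s^r)$. Let $X^0$ contain each item independently with probability equal to its demand, so that $\E v_i(X^0)=T_{i,\tau}$. Couple these bundles item by item so that each item lies in $X^0\setminus\bigcup_{r\ge1}X^r$ with probability at most $\gamma$. Sub-additivity gives
\[
T_{i,\tau}\le\sum_{r\ge1}\E v_i(X^r)+\gamma m\,\E v_i([m]).
\]
For each $r\ge1$, bidder $i$ can obtain $X^r$ by a deviation: the real opponents play the role of $I(s^r)$, and she draws the other entries herself. This deviation has utility at most $V_i-\sum_jP_i(\mu^j)+\epsilon\cdot\Opt$. Summing over $r$ and letting $\gamma\to0$ proves \eqref{eq:cover}.

Summing \eqref{eq:cover} with the weights $\omega$ gives $(1-O(\epsilon))\Opt\le\Lambda\cdot\Sw$. Hence $\LPoA\le\Lambda^*$, and in particular $\Lambda^*\ge1$.

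\medskip\noindent\textbf{From configurations to equilibria.}
Fix $0<\epsilon<1/(4n)$ and put $k_0=\lceil2/\epsilon\rceil$. Consider the patterns with $k_\tau\le k_0$ whose cost is finite on all configurations. Apply Lemma~\ref{lem:sep}, with $\rho=1/\Lambda^*$, to the cone of vectors
\[
\Bigl(\sum_iV_i,\ \Bigl(T_{i,\tau}-k_\tau V_i-\sum_z\lambda_z\bigl(C_{i,\tau}(z)-k_\tau P_i(\mu^z)\bigr)\Bigr)_{i,\tau},\ \sum_iO_i\Bigr)
\]
for $V,O\ge0$ and finitely supported $\lambda\ge0$. In case (ii), comparing the coefficients of $O_i$, $V_i$ and $\lambda_z$ shows that $\omega=\alpha/\rho'$ is dual feasible with value $1/\rho'<\Lambda^*$. So case (i) holds. Thus we can choose $V,O,\lambda$ with $\sum_iO_i=1$, $\sum_iV_i\le1/\Lambda^*+\epsilon$ and
\begin{equation}\label{eq:primalS}
T_{i,\tau}<k_\tau u_i+\sum_z\lambda_zC_{i,\tau}(z)+\epsilon,\qquad\text{where }u_i=V_i-\sum_z\lambda_zP_i(\mu^z).
\end{equation}
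For each remaining pattern with $k_\tau\le k_0$, add one configuration of infinite cost with a tiny weight. Then \eqref{eq:primalS} holds for all patterns with $k_\tau\le k_0$. Build the table market.

Put $D=n(k_0+1)$. Call a pair $(\delta,s)$, consisting of a deviation and an index vector, \emph{regular} if $\iota_D(f,s)\le K^{-1/4}$ for all functions $f(c)=x_i(\delta(z,c),b_{-i})$ with $b$ in the support of $\mu^z$. By Lemma~\ref{lem:inf}, for every $\delta$ the pair is regular for a $1-o(1)$ fraction of the vectors $s$. The \emph{price} of the pair is $u_i+\pi(\delta)+2\epsilon$. It is at least $\epsilon$, by \eqref{eq:primalS} for the target \textsf{empty} and $k=1$. A list of regular pairs $(\delta^r,s^r)$ \emph{covers} $S$ if
\[
y_S(z,c)\le\sum_r\Bigl(x_i(\delta^r(z,c),c(s^r)_{-i})+1/K\Bigr)\quad\text{on all blocks.}
\]
Let $v_i(S)/L$ be the infimum total price of a list that covers $S$, truncated at $2$. This valuation is monotone and sub-additive, and the empty list shows that $v_i(\emptyset)=0$.

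\medskip\noindent\textbf{Bounding deviations.}
By \eqref{eq:conc}, with probability $1-o(1)$ the bundle won by a deviation $\delta$ is covered by the single pair $(\delta,s)$. By Lemma~\ref{lem:pay}, every strategy has utility at most $L(u_i+2\epsilon+o(1))$.

\medskip\noindent\textbf{Bounding the targets.}
Fix $s^0$ and one of the targets \textsf{eq} and \textsf{opt}, and let $T$ be $V_i$ or $O_i$ accordingly. Suppose that $y_S$ is at least the demand minus $1/K$ on all blocks. We claim that $v_i(S)\ge L(T-2\epsilon)$ for large $K$.

Since $T<2$, it suffices to consider lists of total price below $2$ that cover $S$. Such a list has $k\le k_0$ pairs. Its index vectors, with $s^0$, define a pattern $\tau$ and a set $J$ of at most $D$ entries. For every $z$ and $c$,
\[
\sum_rx_i(\delta^r(z,c),c(s^r)_{-i})\ \ge\ \text{demand}-(k+1)/K-\one[c\text{ is unbalanced}].
\]
Take conditional expectations given $c_J$. Each possible value of $c_J$ has probability bounded below independently of $K$, so errors that are $o(1)$ in mean square are $o(1)$ uniformly. By regularity, the mixed actions
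\[
\bar\delta^r=\E[\delta^r(z,c)\mid c_{J\setminus I(s^r)}]
\]
form an $o(1)$-cover for $z$. Since $\bar\delta^r$ is independent of $c(s^r)_{-i}$, the costs of these covers, weighted by $\lambda_z$, sum to exactly $\sum_r\pi(\delta^r)$. There are finitely many patterns and configurations. So for large $K$, the definition of $C_{i,\tau}$ and \eqref{eq:primalS} give $ku_i+\sum_r\pi(\delta^r)\ge T-2\epsilon$. The total price is at least this large, which proves the claim.

The claim gives $\Opt\ge L(1-2n\epsilon)$. Together with \eqref{eq:conc}, it shows that the table strategy has utility at least $L(u_i-2\epsilon-o(1))$. So the table strategies form an $O(\epsilon)$-equilibrium with complete information. Adding their payments to the upper bound on utilities gives $\Sw\le L(1/\Lambda^*+(2n+1)\epsilon+o(1))$. Let $\epsilon\to0$.
\end{proof}

\paragraph{Remark.}
The bound of $2$ for first-price auctions \cite{FFGL} is the dual solution with one pattern of weight $1$ per bidder. It has target \textsf{opt}, $k=2$ and disjoint sets $I(s^1)$, $I(s^2)$. Against each sample, the owner bids just above the highest opposing bid in the other sample.

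\section{Undecidability for Unit-Demand Bidders}\label{sec:ud}

In this section, $\PoA$ and $\LPoA$ refer to unit-demand valuations and complete information, so equilibria are mixed Nash equilibria. We reduce from Hilbert's tenth problem: no algorithm decides whether a polynomial $\Phi\in\mathbb Z[z_1,\dots,z_d]$ has an integer root \cite{Mat}.

\begin{theorem}\label{thm:ud}
From $\Phi$ one can compute finite auctions with the following properties, where $n$ is the number of bidders of the auction.
\begin{enumerate}
\item[(a)] The first has $\PoA>n$ if $\Phi$ has an integer root, and $\LPoA\le n$ otherwise.
\item[(b)] The second has $\PoA=\infty$ if $\Phi$ has an integer root, and $\PoA\le2n$ otherwise.
\end{enumerate}
\end{theorem}

The idea is that a unit-demand bidder can count. Our prices force her to bid on exactly one item. If she bids on each item with probability $t$ or $2t$, then $1/t$ is an integer. Her indifference between the items forces $t$ to be the same on all of them, and two auditors check polynomial conditions item by item.

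\paragraph{The auction.}
There are \emph{counters} $0,\dots,d$, one \emph{setter} for each counter, a \emph{dealer}, two \emph{auditors}, and some \emph{echoes} defined below. We add at least one \emph{idle} bidder, and enough of them to make $n\ge22$. The actions are as follows, and all charges are made regardless of who wins.
\begin{itemize}
\item Setter $r$ chooses a bit $\beta_r$. The dealer names a bidder who is not an auditor.
\item Counter $r$ abstains for free, or \emph{buys} at cost $1.1$, or \emph{bids} $q\in\{0.7,0.8,0.9\}$ at cost $q-(1+\beta_r)/20$.
\item Every non-auditor may in addition \emph{veto}, at cost $\phi=2(d+1)$.
\item An auditor passes for free or \emph{challenges} with a test $f$. A test is a rational-valued function of the non-auditors' actions, from a finite list given below. A challenger is paid the value of $f$, plus $1$ if the other auditor also challenges.
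\end{itemize}
The first of the following rules that applies allocates the item.
\begin{enumerate}
\item If anyone vetoes or challenges, it goes to a uniformly random bidder.
\item If a counter buys, it goes to the lowest-numbered buyer.
\item Each bid $q$ succeeds independently with probability $q$. If one succeeds, the item goes to the lowest-numbered successful counter.
\item It goes to each auditor with probability $1/n$, and otherwise to the bidder named by the dealer.
\end{enumerate}

\paragraph{The tests.}
The \emph{state} of an item lists the probabilities of the actions of the counters, the setters and the dealer on that item, ignoring vetoes. Let $t_r=\Pr[\beta_r=1]$, and let $y_r$ be the probability that counter $r$ bids $0.8$. Define the polynomial
\[
Q(t)=(t_0\cdots t_d)^{\deg\Phi}\cdot\Phi\Bigl(\frac1{t_1}-\frac1{t_0},\dots,\frac1{t_d}-\frac1{t_0}\Bigr).
\]
The auditors check the following conditions.
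\begin{enumerate}
\item[(C1)] The dealer's choice is uniform, and counters only abstain or bid $0.8$.
\item[(C2)] $(y_r-t_r)(y_r-2t_r)=0$ for all $r$.
\item[(C3)] $Q(t)=0$, and $t_r\le2t_{r'}$ for all $r,r'$.
\end{enumerate}
Write them as finitely many polynomial inequalities $g\le0$ in the state, of degree at most $e$. Each counter, each setter and the dealer has $e-1$ echoes. An echo chooses from the same actions as the original, but apart from her veto she pays nothing and does not affect the allocation.

For each $g$ there is a test, obtained by replacing the factors of each monomial by indicators of the corresponding actions, taken from distinct copies of the bidders. For each echo and each action there are two tests, namely plus and minus the difference between her indicator and that of the original. The last test is the indicator that someone vetoes.

Let $\eta_j\ge0$ be the largest expectation of a test on item $j$. Bidders randomize independently, so the state of $j$ satisfies $g\le O(\eta_j)$ for every $g$, with a constant that depends only on the auction. Conversely, $\eta_j=0$ if the conditions hold, the echoes have the same distributions as their originals, and nobody vetoes.

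\begin{proof}[Proof of Theorem~\ref{thm:ud}]
We first record the gain from a single bid. Suppose that nobody vetoes, challenges or buys item $j$. Let $v_j$ be the value of counter $r$ for $j$, and let $Z$ be the value of the bundle she receives if she abstains everywhere. Put $\sigma_j=(1+t_{rj})/20$ and
\[
w_j=\E\bigl[\one[\text{no lower-numbered counter succeeds on }j]\cdot\max\{v_j-Z,0\}\bigr].
\]
Relative to abstaining everywhere, a single bid $q$ on $j$ gains
\begin{equation}\label{eq:gain}
q(w_j-1)+\sigma_j .
\end{equation}

\medskip\noindent\textbf{A root gives a bad equilibrium.}
Let $z$ be an integer root and let $M$ be large. Put $N_0=M$, $N_r=M+z_r$, $t_r=1/N_r$ and $m=\lceil2M/3\rceil$, so that $m\le N_r\le2m$. Setter $r$ plays a bit of mean $t_r$ on every item. Counter $r$ bids $0.8$ on exactly one random item, where $N_r-m$ items have probability $2t_r$ and the others have probability $t_r$. The dealer names the same uniformly random non-auditor on all items. Echoes play independent copies of these strategies, auditors pass, and nobody vetoes. Then $\eta_j=0$ for all $j$.

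Consider item values $v\in[1,1.1]^m$ for counter $r$. We have $Z=0$ unless the dealer names her, which has probability at most $1/20$. For large $M$, some lower-numbered counter bids on a given item with probability at most $1/100$. Hence $w_j(v)/v_j\in[1/1.1,1]$. By Brouwer's theorem, the continuous map $v\mapsto(v_j/w_j(v))_j$ has a fixed point, at which $w_j=1$ for all $j$. Give her these values. By \eqref{eq:gain}, all single bids have the same positive gain. A plan with a purchase, a veto or two bids costs at least $1.1$ and adds value at most $1.1$. So her strategy is a best response.

Let $h>0$ be the probability that some bid succeeds on item $1$. Give one idle bidder value $Y=n\phi/h$ for item $1$ and zero for the other items. She wins it with probability $(1-h)/n$, so a veto would gain $hY/n-\phi=0$. All remaining bidders have value zero and cannot reduce their payments. This is an exact equilibrium, and
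\[
\Sw\le Y/n-\phi+1.1(d+1)<Y/n\le\Opt/n .
\]

\medskip\noindent\textbf{Bad equilibria give a root.}
Suppose that $\LPoA>n$. Then there are $\zeta>0$ and a sequence of $\epsilon$-equilibria with $\epsilon\to0$ and $\Sw\le(1/n-\zeta)\Opt$. Below, $o(1)$ refers to this sequence, along which $m$ may grow.

\emph{Step 1: values are bounded.}
The optimum is a matching. By a veto, or by a challenge with the last test, a bidder can obtain her matched item with probability $1/n$ at an extra cost of at most $\phi$. Hence $\Sw\ge\Opt/n-n\phi-n\epsilon\cdot\Opt$, and so $\Opt$ is bounded. Therefore all values are bounded, and no deviation gains more than $o(1)$.

\emph{Step 2: the auditors.}
Let $c_{1j}$ and $c_{2j}$ be the auditors' probabilities of challenging item $j$. Let an auditor replace each pass by a challenge with the best test for that item. Her probability of winning an item was at most $1/n$ at every profile and now equals $1/n$, so her expected value does not decrease. Hence
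\[
\sum_j\bigl[(1-c_{1j})(\eta_j+c_{2j})+(1-c_{2j})(\eta_j+c_{1j})\bigr]=o(1).
\]
For $T=\{j:c_{1j},c_{2j}\le1/2\}$, this gives
\[
\sum_{j\in T}(\eta_j+c_{1j}+c_{2j})=o(1),\qquad\sum_{j\notin T}(1-c_{1j})(1-c_{2j})=o(1).
\]
So with probability $1-o(1)$, every item outside $T$ is challenged, and no item in $T$ receives a challenge, a veto, a purchase or a bid other than $0.8$.

It follows that each bidder wins an item $j\notin T$ with probability at least $1/n-o(1)$, and an item $j\in T$ with probability at least $(1-\sum_ry_{rj})/n-o(1)$. Since the welfare is low, eventually some $j_0\in T$ has $\sum_ry_{rj_0}\ge\zeta$. Pass to a subsequence on which the state of $j_0$ converges. The limit $(t^*,y^*)$ satisfies (C2) and (C3), so $t^*_r>0$ and $y^*_r>0$ for all $r$.

\emph{Step 3: the counters.}
Fix a counter $r$. Consider the modified game in which items outside $T$ are always allocated uniformly at random, and in which challenges, vetoes and other counters' purchases are ignored on $T$. By Steps 1 and 2, her strategy with its vetoes removed is within $o(1)$ of optimal in this game. Let $u\ge0$ be her best gain relative to abstaining. The \emph{loss} of a pure plan is $u$ minus its gain, and her expected loss is $o(1)$.
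\begin{itemize}
\item A plan with $k\ge2$ bids or purchases costs at least $0.6k$. Buying only the most valuable of its items in $T$, or abstaining if there is none, yields at least as much value. So the loss is at least $0.6k-1.1\ge k/20$.
\item A single bid or purchase outside $T$ has loss at least $0.6$.
\item Let $\ell_j$ be the loss of the single bid $0.8$ on $j\in T$. Comparing it with the bids $0.7$ and $0.9$ in \eqref{eq:gain} gives $|w_j-1|\le10\ell_j$. Hence $|u-\sigma_j|\le9\ell_j$.
\end{itemize}
Let $\hat y_j$ be the probability that her plan is the single bid $0.8$ on $j$. The first and third points give $\sum_{j\in T}|y_{rj}-\hat y_j|=o(1)$ and $\sum_{j\in T}\hat y_j|u-\sigma_j|=o(1)$. The term $j_0$ shows that $u\to(1+t^*_r)/20>0$, so she abstains everywhere with probability $o(1)$. The other single actions have total probability $o(1)$, by the second point and Step 2. We conclude that
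\begin{equation}\label{eq:count}
\sum_{j\in T}y_{rj}=1+o(1),\qquad\sum_{j\in T}y_{rj}\,|t_{rj}-t^*_r|=o(1).
\end{equation}

\emph{Step 4: integrality.}
Let $\gamma\to0$ so slowly that the items with $|t_{rj}-t^*_r|>\gamma$ contribute $o(1)$ to the first sum in \eqref{eq:count}. Condition (C2) holds on $T$ up to a uniform $o(1)$. So every other item of $T$ has $y_{rj}=t^*_r+o(1)$ or $y_{rj}=2t^*_r+o(1)$, and the number of these items is bounded. Thus $1$ is a limit of integer multiples of $t^*_r$, and $1/t^*_r$ is an integer. Since $Q(t^*)=0$, the polynomial $\Phi$ has an integer root. This proves (a).

\medskip\noindent\textbf{The second auction.}
Remove the vetoes, so that the last test is identically zero. Put $\theta_d=2/3$ and $\theta_r=1/(100d)$ for $r<d$. Define $\widetilde Q$ as $Q$, with $(1-\theta_r)/t_r$ in place of $1/t_r$. Add one more setter with her echoes, let $\chi$ be the mean of her bit, and replace the conditions by $\chi(1-\chi)=0$ and the following.
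\begin{itemize}
\item If $\chi=0$, the item is \emph{ordinary}: (C1) and (C2) hold, and $t_r\le1/(4d+4)$ for all $r$.
\item If $\chi=1$, the item is \emph{special}: counters only abstain or bid $0.8$, $y_r=\theta_r$ for all $r$, $\widetilde Q(t)=0$, and the dealer names herself.
\end{itemize}
These become polynomial inequalities after multiplication by $1-\chi$ or by $\chi$.

Given a root, repeat the construction above with $t_r=(1-\theta_r)/N_r$, with $m$ ordinary items and with one special item. The probabilities of each counter again sum to $1$. The estimates on $w_j$ still hold, since $\sum_{r<d}\theta_r=1/100$. An idle bidder never wins the special item and now has no alternative action. Giving her an arbitrarily large value for it shows that $\PoA=\infty$.

Conversely, take an exact equilibrium. The conclusions of Step 2 about $T$ hold with zero error, so no bound on the values is needed. Suppose that $T$ contains a special item $j_0$. Step 3 gives \eqref{eq:count} with zero error and with $t^*_r=t_{rj_0}$. For $r=d$, it shows that $j_0$ is the only special item in $T$. Hence, by (C2), $1-\theta_r$ is a positive integer multiple of $t^*_r$ for every $r$, and $\widetilde Q(t^*)=0$ yields an integer root. So if $\Phi$ has no integer root, all items of $T$ are ordinary and have $\sum_ry_r\le1/2$. Every bidder then wins every item with probability at least $1/(2n)$, and $\PoA\le2n$.
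\end{proof}

\begin{corollary}
No sound proof system with algorithmically checkable proofs proves all true statements ``$\PoA\le n$'' about finite auctions with unit-demand bidders and complete information. The same holds for the statements ``$\LPoA\le n$''.
\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{thm:ud}(a), searching in parallel for a proof and for a root would decide Hilbert's tenth problem.
\end{proof}

\paragraph{Remark.}
By Corollary~\ref{cor:alg}, the statement ``$\LPoA\le n$'' about the same auctions is decidable once the class is enlarged to XOS. There, two markets can be placed side by side and each bidder's valuations added, which makes the set of worst cases convex. A unit-demand bidder wants one item in total, and this is what lets her count.

\section{Conclusion}

For simultaneous auctions, whether duality characterizes the limit PoA depends on the valuation class. It does for XOS and for sub-additive bidders, where a single item carries all the information and a failed dual turns into a bad market. For unit-demand bidders with complete information, no effective method does. We leave open on which side submodular valuations fall, for which auctions the PoA equals the limit PoA, and the exact value of program~\eqref{eq:dualX} for the all-pay auction.

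\begin{thebibliography}{99}\small

\bibitem{Bilo} V.~Bil\`o. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. In \emph{WAOA}, 2012.

\bibitem{CPM} R.~Chandan, D.~Paccagnan and J.~R.~Marden. When smoothness is not enough: toward exact quantification and optimization of the price of anarchy. arXiv:1911.07823, 2019.

\bibitem{CKS} G.~Christodoulou, A.~Kov\'acs and M.~Schapira. Bayesian combinatorial auctions. \emph{J.~ACM}, 2016.

\bibitem{CKST} G.~Christodoulou, A.~Kov\'acs, A.~Sgouritsa and B.~Tang. Tight bounds for the price of anarchy of simultaneous first-price auctions. \emph{ACM Trans. Econ. Comput.}, 2016.

\bibitem{CST} G.~Christodoulou, A.~Sgouritsa and B.~Tang. On the efficiency of all-pay mechanisms. \emph{Algorithmica}, 2018.

\bibitem{Datta} R.~S.~Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.}, 2003.

\bibitem{FFGL} M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013.

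\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J.~Amer. Math. Soc.}, 2011.

\bibitem{JL} Y.~Jin and P.~Lu. First price auction is $1-1/e^2$ efficient. \emph{J.~ACM}, 2023.

\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In \emph{STACS}, 1999.

\bibitem{KM} J.~Kulkarni and V.~Mirrokni. Robust price of anarchy bounds via LP and Fenchel duality. In \emph{SODA}, 2015.

\bibitem{LLN} B.~Lehmann, D.~Lehmann and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games Econ. Behav.}, 2006.

\bibitem{Mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{NR} U.~Nadav and T.~Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. In \emph{WINE}, 2010.

\bibitem{Thang} Nguyen Kim Thang. Game efficiency through linear programming duality. arXiv:1708.06499, 2017.

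\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{R14} T.~Roughgarden. Barriers to near-optimal equilibria. In \emph{FOCS}, 2014.

\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J.~ACM}, 2015.

\bibitem{R15b} T.~Roughgarden. The price of anarchy in games of incomplete information. \emph{ACM Trans. Econ. Comput.}, 2015.

\bibitem{RST} T.~Roughgarden, V.~Syrgkanis and \'E.~Tardos. The price of anarchy in auctions. \emph{J.~Artif. Intell. Res.}, 2017.

\bibitem{ST} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\end{thebibliography}

\end{document}
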